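# The Exact Heavy-Traffic Capacity-Delay Tradeoff of Poisson Cellular Networks with Spectrum Aggregation and Brownian Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-tolerant traffic can fill the spare capacity of a cellular network, and its delay near full load decides how much of that capacity is usable. For Poisson networks this delay is usually estimated by decoupling the queues from the geometry. In this paper we determine its asymptotics without decoupling. We consider an infinite multi-band Poisson network in which sessions have exponential file sizes, move as independent Brownian motions, and share fixed-rate base stations of finite range, subject to an SINR threshold. The mean delay is finite exactly when the load $\rho$ is below one. As $\rho\uparrow1$ it is asymptotic to $(D_0+D_1)/(1-\rho)$ with explicit constants, and the rescaled delay converges to the product of a Gamma and an exponential variable. Decoupling gives only $D_1$, which is zero under Rayleigh fading. The missing term $D_0$ comes from large-scale fluctuations of the base station layout. No stationary, non-anticipating scheduler with the same range and rates improves the order $1/(1-\rho)$.

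## I. Introduction

A cellular network is dimensioned for its peak load, so much of its capacity is usually free. Chen et al. [1] studied the use of this capacity for secondary, delay-tolerant traffic over $N$ aggregated bands, and asked how the delay grows as the throughput approaches its limit. They identified the coupling between the random geometry and the queues as the main unsolved difficulty. Their analysis assumes that mobility makes the queues independent and homogeneous, and then solves a fixed-point equation for mean values.

Other analyses of large random networks attach each user to a fixed cell [2], [3]. In a Poisson network, a positive fraction of the cells is then typically overloaded. Mobility can remove this overload, but it couples all the queues.

Rigorous results with mobility concern other settings. For the finite network of [4], Simatos and Tibi [5] and Borst and Simatos [6] proved that the cells pool into a single server. The heavy-traffic delay constant is then the inverse of the total capacity, which vanishes as the network grows. Simatos and Simonian [7] modeled a large network by one representative cell and a fixed point, and found a backlog of at most logarithmic order in $1/(1-\rho)$. Ramesan and Baccelli [8] studied a queue among moving interferers. To our knowledge, neither the stability region nor the heavy-traffic delay has been determined for an infinite Poisson cellular network with moving sessions.

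The closest work in probability is by Bou-Rabee and Panagiotis [9] on the parking model, in which random walkers fill randomly placed holes. In two dimensions, at distance $\delta$ from criticality, they show that the expected number of visits to a site has order $1/\delta$. The same competition between diffusion and frozen disorder appears below. To evaluate the limit we use the dimensional reduction formula of Parisi and Sourlas [10], proved by Albeverio, De Vecchi and Gubinelli [11].

For the model of Section II, which has Brownian users, exponential file sizes and fixed-rate base stations (BSs) of finite range, this paper makes the following contributions.

- The mean delay $\bar D$ is finite if and only if $\rho<1$, and its heavy-traffic asymptotics are found in closed form. Suppose there are $N$ identical bands with independent layouts of density $\lambda_b$, service rate $\mu$ per BS and user diffusivity $\theta$. Then
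$$\lim_{\rho\uparrow1}(1-\rho)\bar D=\frac1N\Big(\frac1{4\pi\theta\lambda_b}+\frac{\zeta}{\mu}\Big).$$
Here $\zeta=0$ under Rayleigh fading. Without fading, $\zeta=(T^{1/\alpha}-T^{-1/\alpha})_+^2$ for SINR threshold $T$ and path loss exponent $\alpha$.
- The limiting distributions of the backlog and of the delay are found.
- The leading error of the homogeneous fixed-point approximation is identified. It is the first term above.
- The order $1/(1-\rho)$ is shown to be optimal among stationary, non-anticipating schedulers with the same range and rates.

Section II defines the model. Section III explains the method and states two local approximations. Section IV proves the tradeoff, Section V treats the capacity limit and its scaling, and Section VI concludes. The lemmas are proved in the appendices.

## II. System Model

### A. Secondary access protocol

Band $n\in\{1,\dots,N\}$ has bandwidth $w_n$, secondary rate $R_n>0$ and SINR threshold $T_n=2^{R_n/w_n}-1$. Its BSs are free of primary traffic with probability $\Omega_n>0$. File sizes are exponential with mean $\bar L$. Fading, primary occupancy and time sharing are treated as fast compared with a session. A busy BS $b$ of band $n$ therefore completes sessions at rate $\mu_b=\mu_n=\Omega_nR_n/\bar L$.

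Formally, $b$ has a Poisson clock of rate $\mu_b$ and does the following at each tick.

- Step 1: Each session is independently declared in coverage with probability $h_b(x)$, where $x$ is its position.
- Step 2: One in-coverage session, chosen uniformly, is completed. If there is none, the tick is idle.

### B. Spatial interference model

Sites form a homogeneous Poisson process in $\mathbb R^2$, and each site independently draws the set of bands that it carries. This includes independent layouts, as in [1], and co-located bands. The BSs of band $n$ form a Poisson process of intensity $\lambda_n>0$.

Fix a range $r_0\in(0,\infty)$ and an exponent $\alpha>2$. We set $h_b(x)=0$ unless $|x-b|\le r_0$ and $b$ is the nearest BS to $x$ in its band $n$. Otherwise $h_b(x)$ is the probability, given the layout, that
$$f_b|x-b|^{-\alpha}\ge T_n\Big(z_n+\sum_{b'\ne b}f_{b'}|x-b'|^{-\alpha}\Big).$$
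The sum is over band $n$, and $z_n\ge0$ is the noise. The gains $f_b$ are either all equal to one (no fading) or independent unit exponentials (Rayleigh fading).

Let $A_b=\int h_b$ be the coverage area and $S=\sum_b\mu_b\delta_b$ the capacity measure. Define
$$\kappa=\sum_n\lambda_n\mu_n,\qquad \sigma^2=\operatorname{Var}S([0,1]^2),\qquad \nu=\sum_n\lambda_n^2\mu_n\zeta_n. \tag{1}$$
Here $\zeta_n=(T_n^{1/\alpha}-T_n^{-1/\alpha})_+^2$ without fading, and $\zeta_n=0$ with Rayleigh fading. The Palm average over BSs is $E^0[X_b]=\kappa^{-1}E\sum_{b\in[0,1]^2}\mu_bX_b$, with associated probability $P^0$.

### C. Temporal queueing model

Sessions arrive as a Poisson process of intensity $a$ per unit area and time. Each follows its own Brownian motion with generator $\theta\Delta$, where $\theta>0$, and transition density $p_t$. The load is $\rho=a/\kappa$. Only $a$ varies in the limit $\rho\uparrow1$.

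This is the flow-level traffic model of [4]–[6] placed in the geometry of [1]. It differs from [1] in three ways: each session has its own user, file sizes are exponential, and a session may use several bands at once.

We construct the network by the monotone method of Loynes [12]. At each tick, give every session independent uniform marks for coverage and for priority, and let Step 2 choose the best priority. For a finite set of sessions the evolution is well defined. Adding sessions can only postpone departures, because a session that wins against more competitors also wins against fewer. For an infinite set, define each departure time as the supremum over finite subsets. The choice made at a tick stabilizes whenever the limiting configuration is locally finite, so the limit then obeys the protocol.

Let $\eta_t$ be the point process of sessions present at time $t$. When the network starts empty, $\eta_t$ has intensity at most $at$. Given the layout, it increases in law to the *stationary regime*, which is built from arrivals at all past times.

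The delay $D$ is the sojourn time of an additional session placed in the stationary regime, and $\bar D=ED$. The delay is stochastically increasing in $a$. By Campbell's formula, the stationary intensity of $\eta$ is $a\bar D$. We let each Brownian path continue after its session ends, with no effect on the network.

## III. Methodology and Approximations

### A. Overall methodology

Put $\epsilon=\kappa-a=\kappa(1-\rho)$, taken small and positive, and let $\ell=\epsilon^{-3/10}$. Write $B_r$ for the disc of radius $r$ about the origin. Fix a smooth even probability density $\phi_1$ supported in $B_1$, and set $\phi_r=r^{-2}\phi_1(\cdot/r)$ and $\phi=\phi_\ell$.

The probability that a tick of $b$ is idle is $q_b=\prod_{x\in\eta}(1-h_b(x))$. With $u=\eta*\phi$, define the rescaled backlog, capacity fluctuation and idle capacity by
$$U(x)=\epsilon\,u(x/\epsilon),\qquad \xi(x)=\frac{S*\phi(x/\epsilon)-\kappa}{\epsilon},\qquad \iota(x)=\frac1\epsilon\sum_b\mu_bq_b\,\phi(x/\epsilon-b).$$
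Inside expectations, fields without an argument are evaluated at the origin. The constants $c,C>0$ do not depend on $\epsilon$ or on time.

Our guide is the formal limit equation
$$\theta\Delta U=1-\nu/U+\sigma\xi_0,\qquad U\ge0, \tag{2}$$
where $\xi_0$ is spatial white noise. The term $\nu/U$ is the idle capacity of rare BSs with tiny coverage areas, in the spirit of the extra term of [13]. We do not need to give (2) a meaning. A drift inequality will trap $U$ between solutions of regularized equations, whose laws follow from the next result. Put
$$\beta=4\pi\theta/\sigma^2 .$$

**Dimensional reduction** ([11, Theorem 4], after rescaling). *Let $\gamma>0$. Let $\mathcal V$ be smooth, convex and bounded below, with $\mathcal V,\mathcal V',\mathcal V''$ growing at most exponentially. Suppose $W$ is a continuous strong solution, of polynomial growth, of $\theta\Delta W=\gamma W+\mathcal V'(W)+\sigma\xi_0$ on $\mathbb R^2$. Then $W(0)$ has density proportional to $\exp\{-\beta(\gamma y^2/2+\mathcal V(y))\}$.*

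### B. Approximation to small coverage areas

Let $r_b$ be the distance from $b$ to the nearest other BS of its band $n$. Set $\tilde A_b=\pi r_b^2/\zeta_n$ if $r_b\le1$ and $\zeta_n>0$, and $\tilde A_b=\infty$ otherwise. Bounding a coverage region through its dominant interferers is a known device; see [14].

**Lemma 1.** *There is $c_1>0$ such that $e_b(H)=e^{-c_1Hr_b^2}1\{r_b\le1\}$ satisfies, for $H\ge1$,*
$$E^0e_b(H)\le C/H,\qquad E^0\big(e^{-HA_b}-e_b(H)\big)_+\le CH^{-3/2}.$$
*In particular, $P^0(A_b\le s)\le Cs$. Moreover, as $H\to\infty$,*
$$H\,E^0\big|e^{-HA_b}-e^{-H\tilde A_b}\big|\to0,\qquad \kappa H\,E^0e^{-H\tilde A_b}\to\nu .$$

*Proof.* See Appendix I. ∎

### C. Approximation to the idle probability

If sessions formed a Poisson process of density $m$, a tick of $b$ would be idle with probability $e^{-mA_b}$. In congested regions this formula is accurate, provided that $m$ is replaced by the random local density.

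**Lemma 2.** *Consider the network started empty, or the stationary regime if $Eu<\infty$. Let $H\ge\ell^3$. Let $\Upsilon:[0,\infty)\to[-1,1]$, which may depend on the layout, be $(2/H)$-Lipschitz and vanish on $[0,H]$. Then*
$$\Big|E\Big[\Upsilon(u)\sum_b\mu_b\phi(b)\big(q_b-e^{-uA_b}\big)\Big]\Big|\le C\big(H^{-1-1/120}+H^{-3}Eu\big).$$
*Suppose also that $EU$ stays bounded as $\epsilon\to0$. Then $\epsilon\eta(f)-U(0)\int f\to0$ in probability, for every layout-dependent $f$ with values in $[0,1]$ and support in a fixed disc.*

*Proof.* See Appendix II. ∎

## IV. Capacity-Delay Tradeoff Analysis

### A. Useful lemmas

Given $\eta$ and the layout, let $\Pi_b$ be the law of the position of the session that $b$ would complete at a tick. The mass $q_b$ of an idle tick is placed at $b$. Define
$$d_b=\int(y-b)\,\Pi_b(dy),\qquad \bar d_b=\frac1{A_b}\int(y-b)h_b(y)\,dy,\qquad j=\kappa E^0\bar d_b .$$
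Let $\hat S=\ell^{-2}S(B_{2\ell})$, which has bounded moments of every order. Our error term is
$$\mathcal R=\Big|\sum_b\mu_b\phi(b)d_b-j\Big|^2+\epsilon^{1/5}U(0)+\ell^{-2}(1+\hat S^2)\le C(1+\hat S^2)+\epsilon^{1/5}U(0).$$

**Lemma 3.** *Let $W$ be a stationary $C^2$ field determined by the layout, with $W,\nabla W,\Delta W$ integrable. Let $F$ be smooth and nondecreasing with $F'$ compactly supported, and put $F^*(z)=\sup_{|s|\le1}F'(z+s)$. With $Z=U-W$,*
$$E\big[F(Z)(1+\xi-\iota-\theta\Delta W)\big]+\frac\theta2E\big[F'(Z)|\nabla Z|^2\big]\le C\,E\big[F^*(Z)\mathcal R\big]. \tag{3}$$
*This holds in the stationary regime if $Eu<\infty$. If $F\ge0$, it also holds at almost every time for the network started empty.*

*Proof.* See Appendix III. ∎

We next construct the comparison fields. Fix a smooth nonincreasing $g$ that equals $1$ on $(-\infty,-1]$, is positive on $(-\infty,0)$ and vanishes on $[0,\infty)$. Put
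$$\iota'_H(x)=\frac1\epsilon\sum_b\mu_be_b(H)\phi(x/\epsilon-b),\qquad \xi_H=\xi-\iota'_H+E\iota'_H .$$

**Lemma 4.** *Let $\gamma\in(0,1]$, and let $\psi$ be smooth, bounded and nondecreasing with bounded derivative. Let $\xi'$ be $\xi$ or $\xi_H$. There are fields $W_k$, $k\ge1$, admissible in Lemma 3 and increasing to a field $W\ge0$, such that*
$$\theta\Delta W_k=\gamma W_k+\psi(W_k)-kg(W_k)+\xi',\qquad \|W_k\|_4\le C\big(\gamma^{-1/2}+\gamma^{-1}\|\psi\|_\infty\big). \tag{4}$$
*Here $C$ does not depend on $k,\gamma,\psi,H$. If $\xi'=\xi$, and $\gamma,\psi$ are fixed with $\psi(+\infty)>0$, then as $\epsilon\to0$:*

*(a) $W(0)$ converges in law to the density proportional to $\exp\{-\beta(\gamma y^2/2+\int_0^y\psi)\}$ on $[0,\infty)$;*

*(b) $\sup_{|x|\le\epsilon^{1/3}}|W(x)-W(0)|\to0$ in probability;*

*(c) $\sup_kE|\nabla W_k|^2=O(\epsilon^{-7/10})$.*

*Proof.* See Appendix IV. ∎

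**Lemma 5.** *For small $\epsilon$, the stationary regime satisfies $EU\le C$. Moreover,*
$$\lim_{K\to\infty}\limsup_{\epsilon\to0}E(U-K)_+=0 .$$

*Proof.* See Appendix V. ∎

**Lemma 6.** *In the stationary regime, as $\epsilon\to0$:*

*(a) $E\mathcal R\to0$.*

*(b) Let $W$ be as in Lemma 4(a). Let $\Upsilon(y,w)\ge0$ be smooth and bounded with bounded gradient, and vanish for $y\le\delta$, where $\delta>0$. Then $E[\Upsilon(U,W)(\iota-\nu/U)]\to0$.*

*Proof.* See Appendix VI. ∎

### B. General results for the capacity-delay tradeoff

With the constants in (1), define
$$D_0=\frac{\sigma^2}{4\pi\theta\kappa^2},\qquad D_1=\frac{\nu}{\kappa^2},\qquad \chi=1+\frac{D_1}{D_0}=1+\beta\nu .$$
Let $\mathsf G$ be a Gamma variable with shape $\chi$ and scale one, and let $\mathsf E$ be an independent unit exponential.

**Proposition 1.** *In the model of Section II, $\bar D<\infty$ if and only if $\rho<1$, and*
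$$\lim_{\rho\uparrow1}(1-\rho)\bar D=D_0+D_1. \tag{5}$$

*Proof.* Lemma 5 and monotonicity in $a$ give $\bar D<\infty$ for every $\rho<1$. We will show that $U(0)\Rightarrow\mathsf G/\beta$.

For $\delta\in(0,1)$, let $W^+,W^-,W^0$ be the fields of Lemma 4 with $\xi'=\xi$ and, for $y\ge0$,
$$\psi^+(y)=1-\delta-\frac\nu{y+\delta},\qquad \psi^-(y)=1-\frac\nu{y+\delta},\qquad \psi^0(y)=1 .$$
Let $\epsilon\to0$, then $\gamma\to0$, then $\delta\to0$. In this iterated limit, Lemma 4(a) and the moment bound in (4) show that $W^\pm(0)$ converge in law, together with their means. The limit has density proportional to $y^{\beta\nu}e^{-\beta y}$, which is the law of $\mathsf G/\beta$. Below, $o(1)$ refers to $\epsilon\to0$ with the other parameters fixed.

*Upper bound.* Let $F=0$ on $(-\infty,\delta]$ and $F=1$ on $[2\delta,\infty)$. Apply (3) to $W_k^+$, drop the nonnegative term $kg(W_k^+)$, and let $k\to\infty$. By Lemma 6(a),
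$$E\Big[F(U-W^+)\Big(\delta-\gamma W^++\frac{\nu}{W^++\delta}-\iota\Big)\Big]\le o(1).$$
Where $F\ne0$ we have $U>W^++\delta\ge\delta$. Lemma 6(b) therefore lets us replace $\iota$ by $\nu/U$, which is at most $\nu/(W^++\delta)$ there. Hence
$$\delta\,P(U>W^++2\delta)\le\gamma EW^++o(1). \tag{6}$$

*Lower bound.* Let $F=-1$ on $(-\infty,-2\delta]$ and $F=0$ on $[-\delta,\infty)$. Where $F(U-W_k)\ne0$ we have $W_k>U+\delta>0$, so $g(W_k)=0$. Thus (3) gives
$$E\big[|F(U-W)|\,(\gamma W+\psi(W)-1+\iota)\big]\le o(1). \tag{7}$$
For $W^0$ with $\gamma=1$, this yields $P(U<W^0-2\delta)\to0$ for every $\delta$. The limit law of $W^0(0)$ has no atom at zero, so
$$\lim_{\delta'\to0}\limsup_{\epsilon\to0}P(U<\delta')=0. \tag{8}$$
Now take $W=W^-$. Insert a smooth cutoff that vanishes for $U\le\delta'/2$ and equals one for $U\ge\delta'$. Lemma 6(b) gives
$$E[|F|\,\iota]\ge E\Big[\frac{|F|\,\nu}{W^-+\delta}\Big]-\frac\nu\delta P(U<\delta')-o(1).$$
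By (7) and (8), $E[|F|W^-]\to0$. Therefore
$$P(U<W^--2\delta)\to0. \tag{9}$$

Together, (6) and (9) show that $U(0)\Rightarrow\mathsf G/\beta$. By Lemma 5, $EU\to1/\beta+\nu$. Since $(1-\rho)\bar D=EU/(\kappa a)$, we obtain (5). Finally $D_0>0$, so monotonicity gives $\bar D=\infty$ for $\rho\ge1$. ∎

**Proposition 2.** *In the same model, let $B$ be a bounded Borel set of positive area. As $\rho\uparrow1$,*
$$(1-\rho)\frac{\eta(B)}{\kappa|B|}\Rightarrow D_0\mathsf G,\qquad (1-\rho)D\Rightarrow D_0\mathsf G\mathsf E .$$
*In particular, for $t>0$ and with $K_\chi$ the modified Bessel function of the second kind,*
$$P\big((1-\rho)D>t\big)\to\frac{2}{\Gamma(\chi)}\Big(\frac t{D_0}\Big)^{\chi/2}K_\chi\big(2\sqrt{t/D_0}\big).$$

*Proof.* The first limit follows from Lemma 2 and $U(0)\Rightarrow\mathsf G/\beta$.

*The backlog is determined by the layout.* We have $E|U-W^-|=EU-EW^-+2E(W^--U)_+$. By (4) and (9), this tends to zero in the iterated limit. Let $\gamma$ and $\delta$ tend to zero slowly with $\epsilon$. We obtain a layout-determined field $W$ that satisfies Lemma 4(b) and $E|U-W|\to0$.

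By Lemma 2, $\epsilon\eta(h_b)/(A_bW(\epsilon b))\to1$ in $P^0$-probability. Call $b$ *good* if this ratio is within $\delta_\epsilon$ of one and $\eta(h_b)\ge1/\delta_\epsilon$, and *bad* otherwise. Let $\varpi$ be the $P^0$-probability that $b$ is bad either for $\eta$ or for $\eta$ with some one session removed. If $\delta_\epsilon\to0$ slowly enough, then $\varpi\to0$.

*The hazard of the added session.* Let $Y_s$ be its path, started at the origin. It does not affect the other sessions until it is chosen. When it is in coverage of $b$, it wins a tick with probability
$$\pi_b=\int_0^1\prod_{x\in\eta}(1-sh_b(x))\,ds,\qquad \frac1{1+\eta(h_b)}\le\pi_b\le\frac1{\eta(h_b)} .$$
The lower bound is Jensen's inequality for the number of competitors. The cumulative hazard of the session is $\Lambda(t)=\int_0^t\sum_b\mu_bh_b(Y_s)\pi_b\,ds$. Since $D<\infty$, the variable $\Lambda(D)$ is a unit exponential, independent of the layout.

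Let $\Lambda^g$ keep only the terms from good BSs. Then $E[\Lambda(D)-\Lambda^g(D)]$ is the probability that the session is completed by a bad BS. Such completions occur at rate at most $\kappa\varpi$ per unit area. The probability is therefore at most $\kappa\varpi/a$, which tends to zero.

*Averaging along the path.* With probability tending to one, the path stays in $B_{\epsilon^{-2/3}-r_0}$ up to time $t/\epsilon$. Hence, in probability,
$$W(0)\Lambda^g(t/\epsilon)=(1+o(1))\,\epsilon\int_0^{t/\epsilon}\sum_{b\text{ good}}\frac{\mu_bh_b(Y_s)}{A_b}\,ds .$$
Including the bad BSs changes the normalized integral by $\kappa t\varpi$ at most in expectation, because $Y$ is independent of the unperturbed network. The field $\sum_b\mu_bh_b/A_b$ has mean $\kappa$, and the layout seen from a Brownian path is stationary and ergodic. Thus $W(0)\Lambda^g(t/\epsilon)\to\kappa t$ in probability for every $t$.

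Since $\Lambda^g$ is monotone, $\kappa\epsilon D-W(0)\Lambda(D)\to0$ in probability. This gives the second limit. The tail formula is $E\,e^{-t/(D_0\mathsf G)}$. ∎

### C. Special case: the decoupled approximation

In the present model, the decoupling idea of [1] amounts to treating the sessions as a homogeneous Poisson process of density $m$, independent of the layout. Rate balance then reads $\kappa E^0e^{-mA_b}=\epsilon$, and the predicted delay is $\bar D_{\rm dec}=m/a$.

**Corollary 1.** *As $\rho\uparrow1$, $(1-\rho)\bar D_{\rm dec}\to D_1$. Hence $\bar D-\bar D_{\rm dec}\sim D_0/(1-\rho)$. Under Rayleigh fading, or if every $T_n\le1$, the ratio $\bar D/\bar D_{\rm dec}$ tends to infinity.*

*Proof.* We have $m\to\infty$, so $\epsilon m=\kappa mE^0e^{-mA_b}\to\nu$ by Lemma 1. ∎

## V. Capacity Limit and Scaling

Suppose that users of density $\lambda_u$ each offer throughput $C_u$, so that $a=\lambda_uC_u/\bar L$. By Proposition 1, the capacity limit is $C^{\lim}=\sum_n\lambda_n\Omega_nR_n/\lambda_u$, and
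$$C_u=C^{\lim}\Big(1-\frac{D_0+D_1+o(1)}{\bar D}\Big)\qquad\text{as }\bar D\to\infty .$$

### A. Scaling with the number of bands

**Corollary 2.** *For $N$ identical bands with BS density $\lambda_b$ and rate $\mu$, we have $D_1=\zeta/(N\mu)$, and*
$$D_0=\frac1{4\pi\theta N\lambda_b}\ \text{ for independent layouts},\qquad D_0=\frac1{4\pi\theta\lambda_b}\ \text{ for co-located bands}.$$

*Proof.* In the two cases, $\sigma^2$ equals $N\lambda_b\mu^2$ and $N^2\lambda_b\mu^2$ respectively. ∎

In both cases, $D_0$ is the time at which a disc with radius equal to the root mean square displacement of a user contains one site on average. It does not depend on the file size, the rate or the path loss. Adding spectrum at existing sites raises $C^{\lim}$ but leaves $D_0$ unchanged.

If a fixed bandwidth is split among $N$ independent layouts at fixed spectral efficiency, then $C^{\lim}$ and $D_1$ stay the same while $D_0$ falls as $1/N$. Without fading, $D_1$ is positive exactly when the spectral efficiency exceeds 1 bit/s/Hz.

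### B. A limit for all schedulers

Call a scheduler *admissible* if each tick of a BS completes at most one session, lying within distance $r_0$ of that BS. Its choices may use the layout and the whole past of the network, but not the future.

**Proposition 3.** *There is $c>0$ such that, for $\rho$ close to one, every admissible scheduler has $\bar D\ge c/(1-\rho)$ in every regime that is stationary in space and time jointly with the layout.*

*Proof.* We use a test function spanning many scales, as in lower bounds for planar matching [15]. We may assume $\bar D<\infty$. Let $M$ be a large constant and $L=1/(\epsilon M^4)\ge\max(1,r_0)$. Work in unscaled coordinates, and put
$$m=E[\eta*\phi_L\mid\text{layout}],\qquad s=S*\phi_L-\kappa .$$
Then $\|s\|_4\le C/L$. The drift formula (13) of Appendix III holds for any admissible scheduler. By stationarity it gives
$$\theta\Delta m\le\epsilon+s-\nabla\cdot J,\qquad \|J\|_2\le C. \tag{10}$$

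Let $\tilde s$ be $s$ truncated at $\pm M^2/L$, so that $\|s-\tilde s\|_2\le C/(LM^2)$. Put $G=((ML)^{-2}-\theta\Delta)^{-1}$ and $f=M^4L-G\tilde s$. Then $0\le f\le2/\epsilon$ and $|\theta\Delta f|\le2M^2/L$. By Fourier transform,
$$E[s\,Gs]=\frac{\sigma^2}{4\pi^2}\int\frac{|\hat\phi_1(k)|^2\,dk}{M^{-2}+\theta|k|^2}=\frac{\sigma^2}{2\pi\theta}\log M+O(1).$$
The $L^2$ operator norms of $G$ and $\nabla G$ are at most $(ML)^2$ and $CML$. Also $\theta\|\nabla Gs\|_2^2\le E[s\,Gs]$. It follows that $-E[sf]\ge E[s\,Gs]-C$ and $\|\nabla f\|_2\le C\sqrt{\log M}$.

Multiply (10) by $f$, take expectations and integrate by parts:
$$\frac{2M^2}{L}\,Em\ge\frac{\sigma^2}{2\pi\theta}\log M-C\sqrt{\log M}-C .$$
The constants do not depend on $M$, so we can fix $M$ to make the right side at least one. Then $a\bar D=Em\ge1/(2M^6\epsilon)$. ∎

## VI. Conclusions

We have determined the heavy-traffic capacity-delay tradeoff of an infinite Poisson cellular network with Brownian users, exponential file sizes and fixed-rate BSs of finite range. Mobility makes the whole average capacity usable, but it does not make the backlog homogeneous. The backlog follows the fluctuations of the layout, and this adds $D_0/(1-\rho)$ to the delay predicted by decoupling. The results are asymptotic and give no rate of convergence. General file sizes, other mobility models and the best constant over all schedulers are not treated.

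## Appendix I: Proof of Lemma 1

Place a BS of band $n$ at the origin. Let $r_b=r_1<r_2<\cdots$ be the distances to the other BSs of that band. Then $\pi r_1^2$ is exponential with rate $\lambda_n$. This gives the bound on $E^0e_b(H)$ and the limit $\kappa HE^0e^{-H\tilde A_b}\to\nu$.

Put $Y=\sum_{i\ge2}r_i^{-\alpha}$ and $Q=(1+Y)^{-2/\alpha}\le1$. Suppose $|x|^2\le c\min(r_1^2,Q)$ with $c$ small. Then the ratio of noise plus mean interference to mean signal at $x$ is at most $1/(2T_n)$. Hence $h_b(x)\ge1/2$ in both fading models, and
$$A_b\ge c_1\min(r_1^2,Q). \tag{11}$$
Next, $Y\le r_2^{-\alpha}\#\{i:r_i\le1\}+\sum_{r_i>1}r_i^{-\alpha}$. The count and the last sum have all moments, and $Er_2^{-p}<\infty$ for $0<p<4$. By Hölder's inequality, $EQ^{-3/2}<\infty$. Thus $Ee^{-c_1HQ}\le CH^{-3/2}$, which proves the second bound.

Now condition on $r_1=r$, rescale space by $1/r$, and let $r\to0$. On bounded sets, the noise and all interferers except the nearest become negligible.

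- Without fading and with $T_n>1$, the coverage region lies in, and converges to, the disc $\{|x-b'|\ge T_n^{1/\alpha}|x|\}$, where $|b'|=1$. This disc has area $\pi/\zeta_n$.
- In all other cases, $h_b$ has a limit of at least $1/(1+T_n)$ on an open half-plane, so $A_b/r^2\to\infty$.

Hence $A_b/(\pi r^2)\to1/\zeta_n\in(0,\infty]$ in probability. Substitute $\pi r^2=y/H$ in $HE^0|e^{-HA_b}-e^{-H\tilde A_b}|$. The range $y\le y_0$ contributes $o(1)$ by bounded convergence. By (11), the range $y>y_0$ contributes at most $Ce^{-cy_0}+CH^{-1/2}$. Let $y_0\to\infty$. ∎

## Appendix II: Proof of Lemma 2

We compare the network with freely moving users over a short window, as [5], [6] do for finite networks. Let $t$ be the observation time, and put
$$\tau=H^{3/4},\qquad L=H^{2/5},\qquad \delta=H^{-1/60}.$$
Let $\mathcal G$ be generated by the layout and the history up to time $t-\tau$. Put $V=\sum_ip_\tau(y_i)$, where $y_i$ are the positions of the sessions in $B_L$ at that time.

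Let $\eta'$ consist of the time-$t$ positions, along continued paths, of these sessions and of all later arrivals. Given $\mathcal G$, it is a superposition of independent points and a Poisson process. Since $L\ell/\tau\le\delta$ and $\tau\le\delta H$, its conditional intensity on $B_{2\ell}$ is $V+O(\delta(V+H))$. Let $\eta''$ consist of the time-$t$ positions of the sessions completed during $(t-\tau,t]$ by BSs in $B_{2L}$.

*Exceptional events.* Layouts with $S(B_{2L})>8\pi\kappa L^2$ contribute $O(e^{-cL^2})$ to the expectation in the lemma, and we discard them. On the remaining layouts, $\sum_b\mu_b\phi(b)\le CL^2$. We may therefore also discard any event of probability at most $C(1+Eu)e^{-H^c}$. Call such events negligible.

It is negligible that a session present during the window has a continued path that ends in $B_{2\ell}$ and visits the complement of $B_L$ during the window. Indeed, the expected number of such sessions is at most $C(Eu+\tau)\ell^2e^{-cL^2/\tau}$. Outside this event,
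$$\eta'-\eta''\le\eta\le\eta'\quad\text{on }B_{2\ell}.$$
By Lemma 1, BSs with $A_b<H^{-2}$ contribute $O(H^{-2})$, so we discard them as well.

*Completed sessions.* Let $0\le f\le1$ and $A=\int f\ge H^{-2}$. At time $s$, take the product of $1+2\,p_{t-s}*f$ over the current positions of those sessions of $\eta''$ that are already completed. This product is a martingale between ticks. Each tick multiplies it by at most $1+2\min\{1,A/(4\pi\theta(t-s))\}$. Since $e^f\le1+2f$,
$$E[e^{\eta''(f)}\mid\mathcal G]\le\exp\Big(2S(B_{2L})\int_0^\tau\min\Big\{1,\frac A{4\pi\theta s}\Big\}ds\Big)\le e^{H^{9/10}A}. \tag{12}$$
The same bound holds for the number of points of $\eta''$ retained by independent thinning with probabilities $f$.

Apply Bernstein's inequality to $\eta'(\phi)$, and (12) to $\eta''(\phi)$. Outside a negligible event,
$$|u(0)-V|\le C\delta(V+H).$$
The same argument compares $\eta(f)$ with $V\int f$. Taking $H=1/\epsilon$ and using $EV\le Eu$ proves the second assertion of the lemma.

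*Idle probability.* If $V<H/2$, then $\Upsilon(u)=\Upsilon(V)=0$ outside the negligible events. Suppose $V\ge H/2$ and put $y=VA_b$. Let $N'$ and $N''$ count the points of $\eta'$ and $\eta''$ declared in coverage of $b$.

Given $\mathcal G$, the count $N'$ is the sum of a Poisson variable and independent Bernoulli variables with parameters $O(1/\tau)$. Its mean is $y(1+O(\delta))$, so $P(N'=0\mid\mathcal G)=e^{-y(1+O(\delta))}$. The true count can vanish while $N'\ge1$ only if $1\le N'\le N''$. By (12) and Chernoff's bound, the conditional probability of this is at most
$$\min\big\{E[N''\mid\mathcal G],\ P(N'\le y/2\mid\mathcal G)+P(N''\ge y/2\mid\mathcal G)\big\}\le\min\{2H^{-1/10}y,\ 2e^{-cy}\}.$$
Up to negligible events, we conclude that
$$|E[q_b\mid\mathcal G]-e^{-y}|+|e^{-uA_b}-e^{-y}|\le C\delta e^{-cy},\qquad |\Upsilon(u)-\Upsilon(V)|\le C\sqrt{\delta V/H}.$$
The conditional error for $b$ is therefore at most
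$$C\sqrt{\delta V/H}\,e^{-cVA_b}\le C\sqrt\delta\,(HA_b)^{-1/2}e^{-c'HA_b}.$$
Since $P^0(A_b\le s)\le Cs$, the Palm mean of the right side is at most $C\sqrt\delta/H$. ∎

## Appendix III: Proof of Lemma 3

Define
$$J(x)=\sum_b\mu_b\int\Pi_b(dy)\,(y-b)\int_0^1\phi(x-b-s(y-b))\,ds .$$
Then $\sum_b\mu_b\Pi_b*\phi=S*\phi-\nabla\cdot J$, and $J(0)=\sum_b\mu_b\phi(b)d_b+O(\hat S/\ell)$. The drift of $u$ is
$$\theta\Delta u+a-S*\phi+\nabla\cdot J+\sum_b\mu_bq_b\phi(\cdot-b). \tag{13}$$

Let $\mathcal F'=F$, and apply Itô's formula to $\mathcal F(Z(0))$. All terms are integrable, because $F$ and $F'$ are bounded and $Eu<\infty$.

A nonnegative smooth function of compact support satisfies $|\nabla\phi_1|^2\le C\phi_1$. The Brownian quadratic variation of $u(0)$ therefore has rate at most $C\ell^{-4}u(0)=C\epsilon^{1/5}U(0)$. Its squared jumps have rate at most $C\ell^{-2}(1+\hat S)$. Put $\tilde J(x)=J(x/\epsilon)-j$. Then
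$$\epsilon^{-2}\frac d{dt}E\mathcal F(Z)\le E\big[F(Z)\big(\theta\Delta Z+\nabla\cdot\tilde J+\theta\Delta W-1-\xi+\iota\big)\big]+CE[F^*(Z)\mathcal R].$$
The left side is zero in the stationary regime. For the network started empty and $F\ge0$, it is nonnegative at almost every time, by monotonicity.

The field $F(Z)(\theta\nabla Z+\tilde J)$ is stationary and integrable, and its divergence is bounded below by an integrable field. Testing against a smooth function of compact support shows that the divergence has mean zero. Hence
$$E[F(Z)(\theta\Delta Z+\nabla\cdot\tilde J)]=-E[F'(Z)(\theta|\nabla Z|^2+\tilde J\cdot\nabla Z)]\le E\Big[F'(Z)\Big(\frac{|\tilde J|^2}{2\theta}-\frac\theta2|\nabla Z|^2\Big)\Big].$$
Since $|\tilde J(0)|^2\le C\mathcal R$, this proves (3). ∎

## Appendix IV: Proof of Lemma 4

*The solution map.* Write $G_\gamma=(\gamma-\theta\Delta)^{-1}$. The function $\psi_k=\psi-kg$ is bounded and nondecreasing; let $\Lambda$ be its Lipschitz constant. For continuous $X$, the map
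$$Y\mapsto G_{\gamma+\Lambda}[\Lambda Y-\psi_k(X+Y)]$$
is an order-preserving contraction on bounded continuous functions. Its fixed point $Y$ increases with $k$. Put $\mathcal S_kX=X+Y$.

Let $\omega(x)=1+\gamma|x|^2/(4\theta)$ and $\|X\|_\omega=\sup|X|/\omega$. Since $\theta\Delta\omega\le\gamma\omega$, we have $\Lambda G_{\gamma+\Lambda}\omega\le\omega$. Consequently, if $X\le X'+s\omega$ with $s\ge0$, the two iterations preserve the inequality $Y\ge Y'-s\omega$. It follows that
$$\|\mathcal S_kX-\mathcal S_kX'\|_\omega\le2\|X-X'\|_\omega. \tag{14}$$
Also, $\mathcal S_k0$ is a constant of modulus at most $\|\psi\|_\infty/\gamma$. Thus $\mathcal S=\lim_k\mathcal S_k$ exists when $\|X\|_\omega<\infty$. It satisfies (14) and commutes with translations.

Take $X=-G_\gamma\xi'$, $W_k=\mathcal S_kX$ and $W=\mathcal SX$. Then $W_k$ solves (4). It is admissible in Lemma 3, because $X$ is smooth with integrable derivatives and $Y,\nabla Y,\Delta Y$ are bounded.

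*Moments.* The field $\xi'$ is built from the measure $S'=S$ or $S'=\sum_b\mu_b(1-e_b(H))\delta_b$. This measure is dominated by $S$ and has a fixed finite range of dependence. With $f_\epsilon=\epsilon f(\epsilon\,\cdot)$, we have $\int f\xi'=\int f_\epsilon*\phi\;d(S'-ES')$. Split the integral over unit squares $Q$ and apply the fourth moment inequality for finitely dependent sums:
$$\Big\|\int f\xi'\Big\|_4^2\le C\sum_Q\sup_Q|f_\epsilon*\phi|^2\le C\int f^2 .$$
The last step is Young's inequality, using $\ell\ge1$.

The kernel of $G_\gamma$ is that of $G_1$ evaluated at $\sqrt\gamma x$. It has a logarithmic singularity and decays exponentially. Hence
$$\|X(0)\|_4\le C\gamma^{-1/2},\qquad \|X(x)-X(0)\|_4\le C\gamma^{-1/2}(\sqrt\gamma|x|)^{3/4}.$$
Apply Kolmogorov's criterion on squares of side $\gamma^{-1/2}$ and sum with the weights $\omega^{-4}$. This gives $E\|X\|_\omega^4\le C\gamma^{-2}$, and (14) gives the bound in (4). Taking expectations in (4) shows that $kEg(W_k)$ is bounded in $k$. Thus $W\ge0$.

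*Limits.* For fixed $\gamma$, the same estimates make $X$ tight in the space of continuous functions with $X/\omega\to0$ at infinity. Since $\epsilon\ell\to0$, Lyapunov's central limit theorem for Poisson integrals gives $X\Rightarrow X_0=-\sigma G_\gamma\xi_0$. By (14), $W(0)\Rightarrow\mathcal SX_0(0)$.

For large $k$, the convex potential $\int_0^y\psi_k$ is bounded below. Dimensional reduction then gives the law of $\mathcal S_kX_0(0)$, and letting $k\to\infty$ proves (a).

Part (b) follows from tightness and $|W(x)-W(0)|\le2\|X(x+\cdot)-X\|_\omega$.

For (c), multiply (4) by $W_k$ and use $yg(y)\le0$. This gives $\theta E|\nabla W_k|^2\le\|W_k\|_2(\|\psi\|_\infty+\|\xi\|_2)$. Finally, $\|\xi\|_2\le C/(\epsilon\ell)=C\epsilon^{-7/10}$. ∎

## Appendix V: Proof of Lemma 5

Start the network empty, so that $x=EU$ is finite at each finite time. For $K\ge1$, put $H=K/\epsilon$. Take $W$ from Lemma 4 with $\psi=0$, $\gamma=1/K$ and $\xi'=\xi_H$. Then $E(W/K)^4\le CK^{-2}$.

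Let $F=0$ on $(-\infty,2K]$ and $F=1$ on $[3K,\infty)$, with $F'\le2/K$. Apply (3) to $W_k$ and let $k\to\infty$. With $Z=U-W$,
$$E\big[F(Z)(1-E\iota'_H-W/K)\big]\le E[F(Z)(\iota-\iota'_H)]+CE[F^*(Z)\mathcal R]. \tag{15}$$
We estimate the three terms in turn.

By Lemma 1, $E\iota'_H\le C/K$, which is at most $1/4$ for $K\ge K_0$. For such $K$, the left side of (15) is at least
$$\tfrac14P(U>4K)-E[1+W/K;\,W>K/2]\ge\tfrac14P(U>4K)-CK^{-2}.$$

Since $W\ge0$, the function $F(\epsilon u-W)$ vanishes for $u\le H$. Lemma 2 lets us replace $q_b$ by $e^{-uA_b}$, which is at most $e^{-HA_b}$ where $F\neq0$. Lemma 1 then gives
$$E[F(Z)(\iota-\iota'_H)]\le CK^{-1-1/120}(1+\epsilon x).$$

Finally, $F^*(Z)\le(2/K)1\{K\le U\le4K+W\}$. The Cauchy–Schwarz and Markov inequalities give
$$E[F^*(Z)\mathcal R]\le C\big(x^{1/2}K^{-3/2}+\epsilon^{1/5}P(U\ge K)+K^{-2}\big).$$

By Fubini's theorem, at almost every time these estimates hold for almost every $K$. Integrating over $K\ge K_1$, where $K_1\ge K_0$, gives
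$$E(U-4K_1)_+\le C\big(K_1^{-1/120}(1+\epsilon x)+(x/K_1)^{1/2}+\epsilon^{1/5}x\big).$$
Taking $K_1=K_0$ yields $x\le C(1+\sqrt x+\epsilon^{1/5}x)$. Hence $x\le C$ for small $\epsilon$, uniformly in time. Substituting this back gives $E(U-4K_1)_+\le C(K_1^{-1/120}+\epsilon^{1/5})$. Both bounds pass to the stationary regime by monotone convergence. ∎

## Appendix VI: Proof of Lemma 6

### A. Proof of part (a)

Taking $F\equiv1$ and $F\equiv-1$ in (3) gives $E\iota=1$. Thus idle ticks occur at rate $\epsilon$ per unit area. Put $v=\eta_0*p_2$, in unscaled coordinates.

*Step 1: $v(0)\to\infty$ in probability.* Let $n$ count the sessions, present at time $0$ or arriving in $(0,1]$, whose continued paths meet $B_{r+r_0}$ during $[0,1]$. Gaussian hitting bounds give $E[n\mid\eta_0,\text{layout}]\le C_r(1+v(0))$.

Given the layout, the number of ticks in $B_r$ during $(0,1]$ is Poisson with mean $S(B_r)$, and is independent of $n$. If it exceeds $n$, some tick is idle. Hence $P(n\le K,\,S(B_r)>0)\le C_{K,r}\,\epsilon$ for every $K$. By Markov's inequality for $n$,
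$$\limsup_{\epsilon\to0}P(v(0)\le K)\le P(S(B_r)=0).$$
Now let $r\to\infty$.

*Step 2: $v(x)/v(0)\to1$ locally uniformly, in probability.* Apply Itô's formula to $\log(1+v(0))$, whose mean is constant in time. The contributions to its mean drift are as follows.

- The first-order diffusion term is $\theta E[\Delta v/(1+v)]$. By spatial stationarity it equals $\theta E|\nabla\log(1+v)|^2$.
- The second-order term is at least $-CE[1/(1+v)]$, since $|\nabla p_2|^2\le Cp_2$.
- Arrivals contribute a nonnegative amount.
- Departures contribute at least $-CE[M/(1+v)]$, where $M=\sum_b\mu_b\sup_{|y-b|\le r_0}p_2(y)$ is integrable and does not depend on $\epsilon$.

By Step 1,
$$E|\nabla\log(1+v)|^2\le CE\frac{1+M}{1+v}\to0 .$$
Thus $v(x)/v(0)\to1$ in probability for each $x$. The function $\log v(x)+|x|^2/(8\theta)$ is convex, so the convergence is locally uniform.

*Step 3: $E^0|d_b-\bar d_b|\to0$.* The configuration $\eta_2$ differs from the free evolution of $\eta_0$ by the arrivals and completions in $(0,2]$. Each of these has intensity at most $2\kappa$.

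Let $f$ be bounded, compactly supported and layout-dependent. Steps 1 and 2 and the conditional Chebyshev inequality give $\eta_2(f)/v(0)\to\int f$ in probability. After thinning with probabilities $h_b$, the limit is $\int fh_b$. Hence the centroid of the in-coverage sessions converges to $b+\bar d_b$. The completed session is uniform among them, and $|d_b|\le r_0$. Bounded convergence proves the claim.

*Conclusion.* The sum $\sum_b\mu_b\phi(b)(d_b-\bar d_b)$ tends to zero in $L^1$ and is bounded in $L^4$, so it tends to zero in $L^2$. By the mean ergodic theorem, $\sum_b\mu_b\phi(b)\bar d_b\to j$ in $L^2$. Together with $EU\le C$, this gives $E\mathcal R\to0$.

### B. Proof of part (b)

For $y>0$, let $\iota_y$ be defined like $\iota$, with $e^{-yA_b/\epsilon}$ in place of $q_b$. Apply Lemma 2 with $H=\delta/\epsilon$ to a constant multiple of $\Upsilon$. This lets us replace $\iota$ by $\iota_y$ evaluated at $y=U$, at a cost of $o(1)$.

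The field $\iota_y$ decreases in $y$, and $E\iota_y\le C/y$. By a fine smooth partition of unity in the variable $U$, it therefore suffices to prove
$$E[\Upsilon(U,W)(\iota_y-\nu/y)]\to0$$
for fixed $y$, and for $\Upsilon$ that vanishes when $U\ge K$, with $K$ fixed.

By Lemma 1, replacing $A_b$ with $\tilde A_b$ changes $\iota_y$ by $o(1)$ in $L^1$. The resulting field has mean $\nu/y+o(1)$. Let $\Theta$ be this field minus its mean. It remains to show that $E[\Upsilon\Theta]\to0$.

The measure $\sum_b\mu_be^{-y\tilde A_b/\epsilon}\delta_b$ has a finite range of dependence. Its mass in a unit square has second moment $O(\epsilon)$. This follows from the Mecke formula and the bound $e^{-y\tilde A_b/\epsilon}\le\sum_{b'\ne b}e^{-c|b-b'|^2/\epsilon}$, where $b'$ ranges over the band of $b$. Hence $\Theta$ has spectral density $O(\epsilon)$ and variance $O(1/\epsilon)$. Splitting the frequencies at $1/\epsilon$ gives
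$$E[\Theta\,G_1\Theta]\le C\epsilon\log(1/\epsilon).$$

Next apply (3) with $W=0$ and a function $F\ge0$ such that $F'\ge1$ on $[0,K]$. This gives
$$E[|\nabla U|^2;\,U\le K]\le C(1+\|\xi\|_2)\le C\epsilon^{-7/10}.$$
By Lemma 4(c), the field $\Upsilon_k=\Upsilon(U,W_k)$ then satisfies $E|\nabla\Upsilon_k|^2\le C\epsilon^{-7/10}$, uniformly in $k$. Write $\Theta=(1-\theta\Delta)G_1\Theta$ and integrate by parts:
$$|E[\Upsilon_k\Theta]|^2\le\big(E\Upsilon_k^2+\theta E|\nabla\Upsilon_k|^2\big)\,E[\Theta\,G_1\Theta]\le C\epsilon^{3/10}\log(1/\epsilon).$$
Let $k\to\infty$ and then $\epsilon\to0$. ∎
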